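# Nearly Optimal Submodular Maximization with Pure Differential Privacy from Exactly Sampled Batches

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private feature selection and data summarization both require choosing $k$ of $n$ items to maximize a monotone submodular function of sensitivity $\Delta$. Under pure $\epsilon$-differential privacy, the exponential mechanism does this with additive error $O(k\Delta\log n/\epsilon)$, but it takes exponential time. The known efficient algorithms have error at least quadratic in $k$. We close this gap up to logarithmic factors. For every matroid constraint of rank $k$, our algorithm satisfies pure $\epsilon$-differential privacy, runs in expected polynomial time, and achieves ratio $1-1/e-\eta$ with additive error $O(k\Delta\log^5(n/\eta)/(\eta^7\epsilon))$. It applies the exponential mechanism to whole batches of items. We show that each layer of batches makes the next layer easy to sample exactly.

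## 1 Introduction

Many learning tasks select a small set of features, exemplars or locations by maximizing a monotone submodular function. When the function is computed from personal records, the selected set can reveal those records. Differential privacy [9] limits this disclosure. Its pure form, which has no failure probability $\delta$, limits it for every possible output.

The accuracy lost to privacy depends on how much computation is allowed. Suppose we select $k$ of $n$ items, and one record changes any function value by at most $\Delta$. The exponential mechanism [16], applied to all feasible sets, loses $O(k\Delta\log n/\epsilon)$. This is essentially optimal [4, 14], but it cannot be implemented with polynomially many function evaluations [18]. The private greedy algorithm of Mitrovic et al. [17] is efficient. It divides the privacy budget among $k$ selections, and so loses $O(k^2\Delta\log n/\epsilon)$.

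Is the extra factor of $k$ the price of efficiency? It can be removed for *decomposable* objectives, which are sums of bounded submodular functions, one per person [12]. For general objectives the question has remained open. Even when $\delta>0$ is allowed, the best published dependence is $k^{3/2}$ [17, 23]. Bounds for $\delta>0$ also say little about pure privacy, because the standard conversion (mixing in a uniformly random output) needs $\delta$ of order $n^{-k}$.

We show that the extra factor can be replaced by a polylogarithmic one. The privacy cost of the exponential mechanism does not depend on how many items it returns, so our algorithm builds its solution from a polylogarithmic number of *batches*. This makes privacy immediate and moves the difficulty to computation, since the distribution of a batch belongs to a family that is intractable in the worst case.

Sampling is hard when candidate items strongly affect each other's marginal values. We arrange that such interactions can survive only among items that earlier batches were likely to contain but missed. Pure privacy forces these misses to have positive probability. However, the sampler can correct for them internally without changing its output distribution. The probability of a miss decays faster than the cost of the correction grows.

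Our contributions are the following.

- We introduce layered batches, a way to select many items at a privacy cost that does not grow with their number.
- We give an exact sampler for these batches. Its expected running time is polynomial for every monotone submodular function.
- We obtain a pure differentially private algorithm for matroid constraints with ratio $1-1/e-\eta$ and additive error $\widetilde O_\eta(k\Delta/\epsilon)$. The ratio is optimal up to $\eta$, and the error is optimal up to logarithmic factors.

Section 2 reviews related work and Section 3 gives background. Section 4 defines layered batches, and Section 5 uses them to prove the main theorem. Section 6 describes the sampler, Section 7 bounds its running time, and Section 8 concludes. Two routine estimates appear in the Appendix.

## 2 Related Work

Gupta et al. [14] introduced private submodular maximization and proved an $\Omega(k\log(n/k)/\epsilon)$ lower bound. For decomposable objectives they obtained error nearly linear in $k$ under $(\epsilon,\delta)$-differential privacy. Chaturvedi et al. [5] extended this to matroids, and Ghazi et al. [12] obtained pure privacy by subsampling the records. These arguments track the contribution of one person's summand, and a general objective has no such summand.

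For general objectives, Mitrovic et al. [17] obtain ratio $1-1/e$ for a cardinality constraint and $1/2$ for a matroid, with the errors stated above. Rafiey and Yoshida [20] reach $1-1/e$ for matroids with a larger additive error, and Sadeghi and Fazel [22] refine the ratio using curvature. The recent knapsack algorithms of Zadicario and Milo [23] retain the $k^{3/2}$ dependence under approximate privacy. To our knowledge, no earlier efficient algorithm has error subquadratic in $k$ under pure privacy.

Our outer loop is the continuous greedy algorithm [3] with decreasing thresholds [1]. It uses the fixed-sample estimate of [5]. Slow multiplicative growth of sampling rates is a device from parallel submodular maximization [6, 10]. Averaging an objective over a random subsampling rate appears in the local search of Filmus and Ward [11].

Earlier samplers for distributions proportional to $e^{\beta F}$, with $F$ submodular, assume weak interactions [13, 21]. Our sampler uses coupling from the past [19] with the bounding chain for anti-monotone systems [15]. Its analysis uses the principle that privacy implies generalization [8], with the previous layer of batches playing the role of the data.

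## 3 Notation and Background

The public ground set $V$ has $n$ elements and carries a public matroid of rank $k\ge1$. We discard loops, so every singleton is independent. The set $\mathrm{span}(X)$ consists of the elements whose addition does not increase the rank of $X$.

For a set function $F$, write $F(Q\mid X)=F(X\cup Q)-F(X)$. If $F$ is monotone and submodular, then $F(Q\mid X)$ is nonnegative, nonincreasing in $X$ and subadditive in $Q$. This holds even when the sets overlap.

Each database $D$ defines a nonnegative monotone submodular function $f=f_D$. Its *sensitivity* is at most $\Delta$, meaning that $|f_D(X)-f_{D'}(X)|\le\Delta$ for all $X\subseteq V$ and all adjacent databases $D\sim D'$. Let $\mathrm{OPT}$ be the largest value of an independent set. Evaluations of $f$, independence tests, real arithmetic and draws of uniform random reals take unit time. We write $\mathrm{poly}$ for a polynomial in $n$ and $1/\eta$.

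Fix $\eta\in(0,1/10]$ with $1/\eta$ an integer. Table 1 lists our parameters. Note that $\ln(6n)\le\Lambda\le\Theta$.

**Table 1: Parameters**

| Symbol | Value | Role |
|---|---|---|
| $\Lambda$ | $30\ln(n/\eta)$ | confidence level |
| $\Theta,\ z$ | $\Lambda/\eta,\ e^{-\Theta}$ | penalty per selected item |
| $\gamma$ | $\eta/\Theta$ | threshold step |
| $\rho$ | $1/(4\Theta)$ | largest subsampling rate |
| $M$ | $\lceil10^4\Theta^2\Lambda\rceil$ | batches per layer |
| $m$ | $1/\eta$ | number of phases |
| $R$ | least integer with $(1+\gamma)^{R-2}\ge n\Theta m^2k$ | layers per phase |

### 3.1 Formal Privacy

**Definition 1 (Pure differential privacy [9]).** An algorithm $\mathcal A$ is $\epsilon$-differentially private if $\mathbb P(\mathcal A(D)\in E)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in E)$ for all $D\sim D'$ and all sets $E$ of outputs.

Privacy costs add under adaptive composition, and post-processing costs nothing. Adding $\mathrm{Lap}(\Delta/\epsilon)$ noise to a number of sensitivity $\Delta$ costs $\epsilon$ [9]. If $G$ has sensitivity $\Delta$, then drawing $X$ from a public family with probability proportional to $z^{|X|}e^{\beta G(X)}$ costs $2\beta\Delta$ [16].

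### 3.2 Sampling and Rounding

*Poisson coins [2].* Suppose we can sample a random variable $\xi\in[0,a]$. Draw a $\mathrm{Poisson}(\beta a)$ number of independent pairs $(\xi_t,u_t)$, where $\xi_t$ is a copy of $\xi$ and $u_t$ is independently uniform on $[0,a]$. The coin *passes* if $\xi_t\le u_t$ for all $t$. This has probability exactly $e^{-\beta\mathbb E\xi}$.

*Coupling from the past [19].* Let $\Phi_1,\Phi_2,\dots$ be i.i.d. random maps on a finite set, defining a chain with stationary law $\pi$. Suppose a test certifies that a map is constant, and succeeds with probability $q>0$. If $\Phi_t$ is the first certified map, then the value of $\Phi_1\circ\dots\circ\Phi_t$ has law $\pi$, and $\mathbb Et=1/q$.

*Swap rounding [7].* Let $x$ be a convex combination of indicator vectors of independent sets. Swap rounding returns a random independent set in polynomial time, without evaluating $f$. Its expected value is at least that of a set containing each $j$ independently with probability $x_j$.

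## 4 Layered Batches

We first recall why a better analysis of private greedy cannot help. A similar observation appears in [12].

**Example 1.** Let $|X_0|=k$ and $n\ge2k$. Take $f_D(X)=|X|$ and $f_{D'}(X)=|X|+\Delta\mathbf 1\{X\not\subseteq X_0\}$. Suppose each greedy step selects a new item with probability proportional to $e^{\beta\cdot\text{marginal}}$. Every step toward the output $X_0$ is then more likely under $D$ than under $D'$, by a factor of at least $(1+e^{\beta\Delta})/2$. The privacy loss is therefore at least $k\beta\Delta/2$.

We instead select items in layers of $M$ batches. Each layer is scored against a random part of the preceding one.

**Definition 2 (Blur).** Let $A=(A^1,\dots,A^M)$ be a layer. Choose $\iota\in\{1,\dots,M\}$ and $s\in[0,\rho]$ independently and uniformly. Set $S^\iota=A^\iota$. For $i\ne\iota$, form $S^i$ by keeping each element of $A^i$ independently with probability $s$. The *blur* of $A$ is the random set $S=\bigcup_iS^i$.

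> **Algorithm 1: LayeredBatches**$(F,\tau_R)$
>
> Set $B_{-1}=B_0=I_0=\emptyset$. For $r=1,\dots,R$:
> 1. Let $\tau_r=(1+\gamma)^{R-r}\tau_R$, $\ \beta_r=\Theta/\tau_r$ and $U_r=V\setminus\mathrm{span}(B_{r-2})$.
> 2. Define $G_r(X)=\mathbb E_S\,F(B_{r-2}\cup S\cup X)$, where $S$ is the blur of layer $r-1$. For $r=1$, take $S=\emptyset$.
> 3. Draw $A_r^1,\dots,A_r^M$ independently from $\pi_r(X)\propto z^{|X|}e^{\beta_rG_r(X)}$, $\ X\subseteq U_r$.
> 4. Let $B_r=B_{r-1}\cup\bigcup_iA_r^i$. Scanning in a public order, extend $I_{r-1}$ to a maximal independent subset $I_r$ of $B_r$.
>
> Return $(B_R,I_R)$.

Throughout, $F$ is monotone and submodular, and hence so is $G_r$. Since the blur lies inside $B_{r-1}$,
$$F(Q\mid B_{r-1}\cup X)\ \le\ G_r(Q\mid X)\ \le\ F(Q\mid B_{r-2}).\tag{1}$$

The following lemma is our main technical result. Its proof is in Section 7.

**Lemma 1.** For every monotone submodular $F$ and every $\tau_R>0$, Algorithm 1 can be executed exactly in expected time $\mathrm{poly}\cdot e^{2\Xi}$, where $\Xi=\beta_2F(V\mid\emptyset)$.

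*Privacy cost.* The parameters $\beta_r$ grow geometrically, so the last layers dominate the cost.

**Lemma 2.** If $F$ has sensitivity $\Delta$, then Algorithm 1 is $\frac{4M\Theta\Delta}{\gamma\tau_R}$-differentially private.

*Proof.* Given the earlier layers, $U_r$ is public and $G_r$ has sensitivity $\Delta$. The total cost is $2M\Delta\sum_r\beta_r\le4M\Delta\beta_R/\gamma$. ∎

*Value of the batches.* An item may be drawn on the strength of a marginal value that other items then destroy. We record these optimistic values in the *ledger*
$$L=\sum_{r=3}^R\sum_{i=1}^M\sum_{j\in A_r^i}F(j\mid B_{r-2}).$$
To compare $L$ with the value actually obtained, we use an insertion identity. For $X\sim\pi_r$, $j\in U_r$ and any function $\psi$, the definition of $\pi_r$ gives
$$\mathbb E\big[\mathbf 1\{j\in X\}\psi(X\setminus j)\big]=\mathbb E\big[\mathbf 1\{j\notin X\}\,ze^{\beta_rG_r(j\mid X)}\psi(X)\big].\tag{2}$$
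Taking $\psi=1$ and using (1), we get
$$\mathbb P(j\in A_r^i\mid\text{earlier layers})\le\min\{1,\ ze^{\beta_rF(j\mid B_{r-2})}\}.\tag{3}$$

**Lemma 3.** $\mathbb EL\le e^{2\eta}\,\mathbb EF(I_R\mid\emptyset)$.

*Proof.* Let $v(j\mid X)=F(j\mid X)\mathbf 1\{j\notin\mathrm{span}(X)\}$. For $j\in A_r^i$, let $B_r^{i,j}$ be the union of the first $r$ layers after this one occurrence of $j$ is removed. Put
$$\Gamma_r=\sum_i\sum_{j\in A_r^i}v(j\mid B_r^{i,j}).$$
If a term is positive, then $j$ occurs only once in these layers and lies in every maximal independent subset of $B_r$. Thus $j\in I_r\setminus I_{r-1}$. When the elements of $I_R$ are added in order of their layers, $j$ contributes at least $F(j\mid B_r\setminus j)$. Hence $\sum_r\Gamma_r\le F(I_R\mid\emptyset)$.

Now apply (2) to each batch, conditioning on the other batches of its layer and on the earlier layers. Since $v(j\mid B_r)>0$ implies $j\in U_r\setminus A_r^i$, inequality (1) gives
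$$\mathbb E\Gamma_r\ \ge\ M\,\mathbb E\sum_jze^{\beta_rF(j\mid B_r)}v(j\mid B_r).$$
We have $(\beta_{r+2}-\beta_r)\tau_{r+2}\le2\gamma\Theta=2\eta$. So for every $a\ge0$,
$$\min\{1,ze^{\beta_{r+2}a}\}=ze^{\beta_{r+2}\min\{a,\tau_{r+2}\}}\le e^{2\eta}ze^{\beta_ra}.$$
By (3), layer $r+2$ therefore contributes at most $e^{2\eta}\mathbb E\Gamma_r$ to $\mathbb EL$. Summing over $r$ finishes the proof. ∎

**Lemma 4.** Suppose $F(j\mid\emptyset)\le(1-\eta)\tau_2$ for all $j$. Let $c(j)=\min\{F(j\mid B_r):0\le r\le R,\ j\notin B_r\}$. With probability at least $1-\eta/m$, we have $F(B_R\mid\emptyset)\le L$, and every independent set $O$ satisfies
$$\sum_{j\in O}c(j)\le(1+3\eta)L+2k\tau_R.$$

*Proof.* Consider the following two properties, for all $r$:

- (a) every $j$ drawn in layer $r$ has $F(j\mid B_{r-2})>(1-\eta)\tau_r$;
- (b) every $j\notin\mathrm{span}(B_r)$ has $F(j\mid B_r)<(1+\eta)\tau_r$.

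By (3), a given element violates (a) in a given batch with probability at most $e^{-\Lambda}$. By (1) and (2), the probability that $j$ violates (b) at $r$ is at most $e^{-\Lambda}\mathbb P(j\in A_r^1)$. The total failure probability is at most $Rn(M+1)e^{-\Lambda}\le\eta/m$ (Appendix A.1).

Assume both properties hold. By (a), layers 1 and 2 are empty, so $F(B_R\mid\emptyset)\le L$ by submodularity.

Next, suppose $(1+\eta)\tau_r\le t<(1+\eta)\tau_{r-1}$. By (b), the independent set $\{j\in O:c(j)>t\}$ lies in $\mathrm{span}(B_r)$, so it has at most $|I_r|$ elements. By (a), at least $|I_r|$ terms of the ledger exceed $(1-\eta)\tau_r\ge t/(1+3\eta)$. No $c(j)$ exceeds $\tau_1$. Integrating over $t\ge(1+\eta)\tau_R$ gives $\sum_{j\in O}(c(j)-(1+\eta)\tau_R)_+\le(1+3\eta)L$. ∎

## 5 Improving Private Greedy

Our algorithm runs Algorithm 1 once in each of $m$ phases, each time on a new copy of $V$.

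Let $\mathcal W\subseteq V\times\{1,\dots,m\}$ contain each pair independently with probability $\eta$. For a set $\mathcal X$ of pairs, let $[\mathcal X]\subseteq V$ be the set of their first coordinates. Given $N=n^3m^5k^2$ independent copies $\mathcal W_t$ of $\mathcal W$, define
$$\bar F(\mathcal X)=\mathbb E f([\mathcal X\cap\mathcal W]),\qquad\hat F(\mathcal X)=\frac1N\sum_{t=1}^Nf([\mathcal X\cap\mathcal W_t]).$$
For every choice of the $\mathcal W_t$, the function $\hat F$ is monotone and submodular, and has sensitivity $\Delta$.

> **Algorithm 2: BatchGreedy**$(f,\epsilon,\eta)$
> 1. Draw $\mathcal W_1,\dots,\mathcal W_N$. Let $\mu=\max_jf(\{j\})$, draw $\lambda\sim\mathrm{Lap}(2\Delta/\epsilon)$, and set $\tilde\mu=(\mu+\lambda)_+$.
> 2. Set $b=8mM\Theta\Delta/(\gamma\epsilon)$, $\ \tau_R=b+\tilde\mu/(m^2k)$ and $\mathcal B_0=\emptyset$.
> 3. For $\ell=1,\dots,m$:
>    - let $F_\ell(X)=\hat F(\mathcal B_{\ell-1}\cup(X\times\{\ell\}))$;
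>    - let $(B^\ell,I^\ell)=\text{LayeredBatches}(F_\ell,\tau_R)$;
>    - set $\mathcal B_\ell=\mathcal B_{\ell-1}\cup(B^\ell\times\{\ell\})$.
> 4. Return the swap rounding of $\eta\sum_\ell\mathbf 1_{I^\ell}$.

**Theorem 1.** Algorithm 2 is $\epsilon$-differentially private. On every database it runs in expected time polynomial in $n$ and $1/\eta$. It returns an independent set $X$ with
$$\mathbb Ef(X)\ \ge\ \Big(1-\frac1e-14\eta\Big)\mathrm{OPT}-O\Big(\frac{k\Delta\log^5(n/\eta)}{\eta^7\epsilon}\Big).$$

*Proof. Privacy.* Releasing $\tilde\mu$ costs $\epsilon/2$. Since $\tau_R\ge b$, Lemma 2 shows that each phase costs at most $\epsilon/(2m)$. Rounding is post-processing.

*Running time.* All single-element marginals of $F_\ell$ are at most $\mu$, and $\tau_2\ge n\Theta(\tilde\mu+b)$. So in every phase
$$\Xi\le\frac{\mu}{\tilde\mu+b}\le1+\frac{|\lambda|}b.$$
Since $b\ge8\Delta/\epsilon$, we have $\mathbb Ee^{2\Xi}\le2e^2$. The bound now follows from Lemma 1.

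*Utility.* With probability at least $1-\eta$ we have $|\lambda|\le b$, and then $\mu\le(1-\eta)\tau_2$. Hence the conclusions of Lemma 4 hold in all phases with probability at least $1-2\eta$. Call this the good event.

Let $\zeta=\max_{\mathcal X}|\hat F(\mathcal X)-\bar F(\mathcal X)|$. Then $\mathbb E\zeta\le\eta\mu/(mk)$ by Appendix A.2. Let $L_\ell$ be the ledger of phase $\ell$, and define
$$\Psi_\ell=f(\emptyset)+(1+3\eta)\sum_{h\le\ell}L_h,\qquad\mathcal E=mk(2\tau_R+3\zeta).$$
On the good event, $\bar F(\mathcal B_\ell)\le\Psi_\ell+\zeta$.

If $\mathcal X\subseteq\mathcal B_\ell$ and $(j,\ell)\notin\mathcal X$, then $\bar F((j,\ell)\mid\mathcal X)\ge\eta\,\mathbb E_{\mathcal W}f(j\mid[\mathcal B_\ell\cap\mathcal W])$. So in phase $\ell$, an optimal set $O$ satisfies
$$\sum_{j\in O}c(j)\ge\eta\big(\mathrm{OPT}-\bar F(\mathcal B_\ell)\big)-2k\zeta.$$
On the good event, Lemma 4 now gives
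$$\Psi_\ell-\Psi_{\ell-1}\ge\eta(\mathrm{OPT}-\mathcal E-\Psi_\ell).$$
Solving this recurrence with $\Psi_0\ge0$, we obtain
$$\Psi_m\ge\big(1-(1+\eta)^{-m}\big)(\mathrm{OPT}-\mathcal E)\ge(1-1/e-\eta)\mathrm{OPT}-\mathcal E.$$
Outside the good event we still have $\Psi_m\ge0$. Also $\mu\le\mathrm{OPT}$, which gives $\mathbb E\mathcal E\le3mkb+5\eta\,\mathrm{OPT}$. Therefore
$$\mathbb E\Psi_m\ge(1-1/e-8\eta)\mathrm{OPT}-3mkb.$$

Finally, let $\mathcal I=\bigcup_\ell I^\ell\times\{\ell\}$. An element with $a$ copies in $\mathcal I$ appears in $[\mathcal I\cap\mathcal W]$ with probability $1-(1-\eta)^a\le\eta a$. By monotonicity and the rounding guarantee, $\mathbb Ef(X)\ge\mathbb E\hat F(\mathcal I)-\mathbb E\zeta$. By submodularity and Lemma 3,
$$\mathbb E\hat F(\mathcal I)\ge f(\emptyset)+\sum_\ell\mathbb EF_\ell(I^\ell\mid\emptyset)\ge\frac{e^{-2\eta}}{1+3\eta}\,\mathbb E\Psi_m\ge(1-5\eta)\,\mathbb E\Psi_m.$$
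Thus $\mathbb Ef(X)\ge(1-1/e-14\eta)\mathrm{OPT}-3mkb$, and $mkb=O(k\Delta\Lambda^5/(\eta^7\epsilon))$. ∎

*Optimality.* No constant ratio above $1-1/e$ is possible with polynomially many evaluations, even without privacy [18].

For the additive term, Chaturvedi et al. [4] prove the following for a cardinality constraint with $\Delta=1$ and $\epsilon,\delta\le1$. If $n\ge k(e^\epsilon-1)/\delta$, then any $(\epsilon,\delta)$-private algorithm with ratio $c\ge4\delta/(e^\epsilon-1)$ has additive error $\Omega(kc\log(\epsilon/\delta)/\epsilon)$. Take $c=1/2$ and $\delta=k(e^\epsilon-1)/n$, and rescale by $\Delta$. For $n\ge8k$, this shows that error $\Omega(k\Delta\log(n/k)/\epsilon)$ is necessary, regardless of running time.

## 6 Sampling a Batch Exactly

Fix a layer $r$ and all earlier layers. We drop the subscript from $U_r,G_r,\beta_r,\tau_r,\pi_r$, and write $B=B_{r-2}$.

*Patches.* A *patch* is a set $Y\subseteq V$ that the sampler temporarily treats as already selected. It defines the law
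$$\pi^Y(T)\propto z^{|T|}e^{\beta G(T\cup Y)},\qquad T\subseteq U.$$
The patch is *admissible* if $F(j\mid B\cup Y)\le\tau$ for all $j\in U$.

*The chain.* For an admissible patch, a *move* picks $j\in V$ uniformly and flips a fair coin. On heads, it deletes $j$ from the current set $T$. On tails, if $j\in U$, it runs a Poisson coin with $a=\tau$ and $\xi=\tau-F(j\mid B\cup S\cup Y\cup T)$, and inserts $j$ if the coin passes. The passing probability is $ze^{\beta G(j\mid Y\cup T)}$, so the chain is reversible with respect to $\pi^Y$.

We use the same blurs and uniform variables for all states $T$. A coin that passes at $T$ then also passes at every subset of $T$. This lets us track all trajectories with two sets $T^-\subseteq T^+$, starting from $\emptyset$ and $U$:

- a deletion removes $j$ from both sets;
- an insertion adds $j$ to $T^-$ if the coin passes at $T^+$, and adds it to $T^+$ if the coin passes at $T^-$.

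By induction, every trajectory stays between $T^-$ and $T^+$. A *block* consists of $\lceil4n\ln n\rceil+n$ moves. It *closes* if it ends with $T^-=T^+$, which certifies that it is a constant map. Let $q_Y>0$ be the probability that a block closes.

> **Algorithm 3: SampleBatch**
>
> Repeat the following trial until it returns.
> 1. Put each element of $V$ in $Y$ independently with probability $1/(2n)$. Abandon the trial if $Y$ is not admissible.
> 2. Run one pilot block. Abandon the trial if it does not close.
> 3. Using fresh blocks, draw $T\sim\pi^Y$ by coupling from the past.
> 4. Return $T$ with probability $e^{-\beta G(Y\mid T)}$, using a Poisson coin with $a=F(Y\mid B)$ and $\xi=F(Y\mid B\cup S\cup T)$.

**Lemma 5.** The output of Algorithm 3 has law $\pi$. For every admissible patch $Y$, its expected running time is at most
$$\mathrm{poly}\cdot(1+\Xi)\cdot\frac{(2n)^{|Y|}\,e^{\beta F(Y\mid B)}}{q_Y}.$$

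*Proof.* Given an admissible patch, a trial returns $T$ with probability $q_Y\pi^Y(T)e^{-\beta G(Y\mid T)}$. This is a multiple of $\pi(T)$ by a factor that does not depend on $T$. The same is true after averaging over patches, which proves exactness.

Step 3 is reached with probability $q_Y$ and then uses $1/q_Y$ blocks on average. Step 4 uses at most $\beta_RF(V\mid\emptyset)\le\mathrm{poly}\cdot\Xi$ samples on average. So a trial has expected cost $\mathrm{poly}\cdot(1+\Xi)$.

A particular $Y$ is chosen with probability at least $\frac12(2n)^{-|Y|}$. The trial then succeeds with probability at least $q_Ye^{-\beta F(Y\mid B)}$. Wald's identity gives the bound. ∎

The patches are never released and do not affect the output law, so they have no privacy cost. As usual in Definition 1, the running time is not part of the output.

## 7 Weak Interactions and Proof of Lemma 1

By Lemma 5, it suffices to show that a cheap patch with large $q_Y$ exists. Fix $r\ge3$ and keep the notation of Section 6. We build the patch in two parts. The first is controlled by the randomness of layer $r-2$, and the second by that of layer $r-1$.

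### 7.1 Removing Large Marginals

Let $K$ maximize $F(K\mid B)-\tau|K|$ over subsets of $U_{r-2}\setminus B$, with ties broken by a fixed rule. Put
$$x=\beta F(K\mid B),\qquad g(X)=F(X\mid B\cup K).$$
Maximality gives $x\ge\Theta|K|$, and $g(\{j\})\le\tau$ for every $j\in U_{r-2}$. Note that $U\subseteq U_{r-1}\subseteq U_{r-2}$.

**Lemma 6.** $\mathbb Ee^{2x}\le2$.

*Proof.* Condition on the layers before $r-2$, and fix $J\subseteq U_{r-2}$. Each batch $C$ of layer $r-2$ satisfies
$$\mathbb E\Big[\mathbf 1\{C\cap J=\emptyset\}\sum_{X\subseteq J}z^{|X|}e^{\beta_{r-2}G_{r-2}(X\mid C)}\Big]=1,$$
because every set splits uniquely into its parts outside and inside $J$.

On the event $K=J$, all $M$ batches avoid $J$. Also $G_{r-2}(X\mid C)\ge F(X\mid B)$ by (1), and $\beta_{r-2}\ge(1-2\gamma)\beta$. Pair $X$ with $J\setminus X$, and use subadditivity and the AM–GM inequality. The inner sum is then at least
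$$2^{|J|}\exp\big(\tfrac12[(1-2\gamma)x-\Theta|J|]\big).$$
Write $x=\Theta|J|+u$ with $u\ge0$. The logarithm of this bound is
$$(\ln2-\eta)|J|+(1-2\gamma)u/2\ \ge\ x/(2\Theta).$$
Multiplying over the $M$ independent batches gives $\mathbb E[\mathbf 1\{K=J\}e^{Mx/(2\Theta)}]\le1$. Since $x\ge\Theta|K|$,
$$\mathbb Ee^{Mx/(4\Theta)}\le\sum_Je^{-M|J|/4}\le(1+e^{-M/4})^n\le2.$$
The lemma follows because $M\ge8\Theta$. ∎

### 7.2 Effective Mass

From now on we condition on the first $r-2$ layers. This fixes $B,K,g,U$ and $\pi_{r-1}$. Let $A=(A^1,\dots,A^M)$ be layer $r-1$, and let $S$ be its blur. For $X\subseteq U$ and $j\in U$, define
$$H(X)=\mathbb E_S\,g(S\cup X),\qquad y_X(j)=ze^{\beta H(j\mid X)}\le1.$$
With the patch $K\cup Y$, the chain inserts $j$ into $T$ with passing probability $y_{Y\cup T}(j)$. The rates $y_X(j)$ are nonincreasing in $X$.

We would like to say that a class of items with large total rate is exponentially unlikely to be missed by $A$. This is false when one item of the class makes all the others worthless, because a batch then contains about one of them however large the class is. The next definition discounts such classes.

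**Definition 3 (Effective mass).** For a nonnegative function $\varphi$ on the items, let
$$\nu(\varphi)=\min_{X\subseteq U}\Big(|X|+\sum_{j\in U}y_X(j)\varphi(j)\Big).$$

The functional $\nu$ depends on $A$. It is monotone. It is also subadditive, as one sees by taking the union of two minimizers. One patch makes total rate comparable to effective mass for all $\varphi$ at once.

**Lemma 7.** There is a set $Y\subseteq U$ with the following properties.

- (i) $\sum_{j\in U}y_Y(j)\varphi(j)\le2\nu(\varphi)$ for all $\varphi$ with values in $[0,1]$.
- (ii) $|Y|\le\nu(\mathbf 1_C)$, where $C=\{j\in U:y_Y(j)<y_\emptyset(j)/2\}$.

*Proof.* Let $\hat y_X=\min\{y_X,y_\emptyset/2\}$, and choose $Y$ to minimize $|Y|+\sum_j\hat y_Y(j)$. Fix any $X\subseteq U$.

Comparing $Y$ with $Y\cup X$ gives $\sum_j(\hat y_Y(j)-\hat y_{Y\cup X}(j))\le|X|$, and every term is nonnegative. Hence
$$\sum_j\hat y_Y(j)\varphi(j)\le|X|+\sum_jy_X(j)\varphi(j).$$
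Since $y_Y\le2\hat y_Y$, this proves (i).

Comparing $Y$ with $X$ gives $|Y|\le|X|+\sum_j(\hat y_X(j)-\hat y_Y(j))$. A term of this sum is at most $0$ for $j\notin C$, and at most $y_X(j)$ for $j\in C$. This proves (ii). ∎

We next show that the previous layer represents every class of large effective mass. This holds even if the class is chosen after seeing the blur and a sample of the new layer. Write $\varphi(A)=\sum_i\sum_{j\in A^i}\varphi(j)$, and let $\sigma=(\iota,s,S^1,\dots,S^M)$ be the full outcome of the blur.

**Lemma 8.** Let $T$ either be always empty, or be drawn from $\pi^K$ independently of $\sigma$ given $A$. If $\varphi:U_{r-1}\to[0,1]$ is determined by $(\sigma,T)$, then
$$\mathbb E\big[\exp\big(M\nu(\varphi)/20-\varphi(A)\big)\ \big|\ \sigma,T\big]\le1.$$

*Proof.* Fix $(\sigma,T)$. Let $p(A)$ be the joint probability of $A$ and the observed $(S^1,\dots,S^M,T)$, given $\iota$ and $s$. We add items to $A$ while keeping the observation fixed, and track the change in $p$.

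*Cost of adding items.* Add one new item of $U$ to a batch $A^i$ with $i\ne\iota$. The probability of the observed $S^i$ is multiplied by $1-s\ge1-\rho$.

In the expectation defining $H$, the new occurrence enters the blur with probability at most $1/M+\rho/2\le\rho$. So every value of $H$ increases by an amount in $[0,\rho\tau]$. Since $\pi^K(T)\propto z^{|T|}e^{\beta H(T)}$, the probability of $T$ is multiplied by at least $e^{-\beta\rho\tau}=e^{-1/4}$. The product of these two factors is at least $1/2$.

Now let $X=(X^1,\dots,X^M)$, with $X^i\subseteq U$ and $X^\iota=\emptyset$, and take unions batch by batch. By (1), $G_{r-1}(X^i\mid A^i)\ge g(X^i\mid A^i)$. Therefore
$$p(A\cup X)\ \ge\ p(A)\prod_{i\ne\iota}(z/2)^{|X^i|}e^{\beta_{r-1}g(X^i\mid A^i)}.\tag{4}$$

*Counting preimages.* Give the pair $(A,X)$ the weight $e^{-\varphi(A)}\prod_i\prod_{j\in X^i}(\varphi(j)/4)$. The pairs with a given union have total weight at most $1$. Indeed, each occurrence in the union lies in $A$ only, in $X$ only, or in both, and
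$$e^{-t}+t/4+te^{-t}/4\le1\qquad\text{for }t\in[0,1].$$
Multiply (4) by these weights and sum over all pairs. This gives
$$\mathbb E\Big[e^{-\varphi(A)}\prod_{i\ne\iota}Z_i\ \Big|\ \sigma,T\Big]\le1,\qquad Z_i=\sum_{X\subseteq U}e^{\beta_{r-1}g(X\mid A^i)}\prod_{j\in X}\frac{z\varphi(j)}8.\tag{5}$$

*From $Z_i$ to effective mass.* The blur contains a uniformly random whole batch, so $H(X\mid\emptyset)\le\frac1M\sum_ig(X\mid A^i)$. Each summand is at most $\tau|X|$. Hence
$$\beta H(X\mid\emptyset)\le\frac{\beta_{r-1}}{M-1}\sum_{i\ne\iota}g(X\mid A^i)+(\gamma\Theta+\Theta/M)|X|,$$
and $\gamma\Theta+\Theta/M\le\ln2$. Hölder's inequality now yields $\prod_{i\ne\iota}Z_i\ge Z(1/16)^{M-1}$, where
$$Z(t)=\sum_{X\subseteq U}w_t(X),\qquad w_t(X)=e^{\beta H(X\mid\emptyset)}\prod_{j\in X}tz\varphi(j).$$
By Definition 3 and the bound $y_X\le1$,
$$Z'(t)=\sum_Xw_t(X)\sum_{j\in U\setminus X}y_X(j)\varphi(j)\ \ge\ \sum_Xw_t(X)\big(\nu(\varphi)-2|X|\big)=\nu(\varphi)Z(t)-2tZ'(t).$$
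Since $Z(0)=1$, it follows that $Z(t)\ge(1+2t)^{\nu(\varphi)/2}$. Thus
$$\prod_{i\ne\iota}Z_i\ge(9/8)^{(M-1)\nu(\varphi)/2}\ge e^{M\nu(\varphi)/20}.$$
Substituting this into (5) completes the proof. ∎

### 7.3 A Uniform Bound on Interactions

For $P,Q\subseteq U$ and $j\in U_{r-1}$, we measure the effect of $Q$ on the marginal value of $j$ by
$$\varphi_{S,P,Q}(j)=\frac{g(j\mid S\cup P)-g(j\mid S\cup P\cup Q)}\tau\in[0,1].$$
Let $\bar\nu(P,Q)=\mathbb E_S\,\nu(\varphi_{S,P,Q})$.

**Lemma 9.** There is a function $W(A,T)\ge1$ such that, for all $A$ and all $P,Q,T\subseteq U$,
$$\bar\nu(P,Q)\le\frac{100\Theta}M\big(|Q|+|P\triangle T|\big)+\frac{20}M\ln W(A,T).\tag{6}$$
Moreover, the quantity $\omega=\ln\big(W(A,\emptyset)+\mathbb E_{T\sim\pi^K}W(A,T)\big)$ satisfies $\mathbb E_Ae^\omega\le2e$.

*Proof.* We first bound the effect of $Q$ on the items of $A$ itself. Let $\psi(S)=g(Q\mid S\cup P)/\tau\in[0,|Q|]$. Expanding the definitions shows that
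$$\varphi_{S,P,Q}(j)=\psi(S)-\psi(S\cup\{j\}).$$
Fix $A$ and $\iota$, and let $S_s$ be the blur at rate $s$. Differentiate in the retention probability of each occurrence outside $A^\iota$. Occurrences already in $S_s$ have $\varphi=0$, so
$$\mathbb E\,\varphi_{S_s,P,Q}(A)=-(1-s)\frac d{ds}\mathbb E\psi(S_s)\le-\frac d{ds}\mathbb E\psi(S_s).$$
Averaging over $s\in[0,\rho]$ and over $\iota$ gives
$$\mathbb E_S\,\varphi_{S,P,Q}(A)\le|Q|/\rho=4\Theta|Q|.\tag{7}$$

Now define
$$W(A,T)=\sum_{P,Q\subseteq U}(2n)^{-|P\triangle T|-|Q|}\exp\big(M\bar\nu(P,Q)/20-4\Theta|Q|\big).$$
The term with $P=T$ and $Q=\emptyset$ equals $1$, so $W\ge1$. Every term is at most $W$, and $\ln(2n)\le\Theta$. This gives (6).

By (7) and Jensen's inequality, each exponential in the sum is at most
$$\mathbb E_S\exp\big(M\nu(\varphi_{S,P,Q})/20-\varphi_{S,P,Q}(A)\big).$$
Condition on $(\sigma,T)$ and apply Lemma 8 to each term. For both choices of $T$ in that lemma, we get $\mathbb EW(A,T)\le(1+\frac1{2n})^{2n}\le e$. ∎

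### 7.4 Proof of Lemma 1

*The first two layers.* For $r\le2$ we use rejection sampling. Propose $X$ by including each item of $U_r$ independently with probability $z/(1+z)$. Accept it with probability $e^{-\beta_r(F(V)-G_r(X))}\ge e^{-\Xi}$, using a Poisson coin with $a=F(V\mid\emptyset)$. This takes expected time $\mathrm{poly}\cdot e^{2\Xi}$.

For $r\ge3$ we use Algorithm 3. We apply Lemma 5 to the admissible patch $K\cup Y$, where $Y$ comes from Lemma 7.

*The patch is small.* Let $C$ be as in Lemma 7. For $j\in C$,
$$\mathbb E_S\,\varphi_{S,\emptyset,Y}(j)=\frac1\Theta\ln\frac{y_\emptyset(j)}{y_Y(j)}\ge\frac1{2\Theta}.$$
Draw $N_0=\lceil4\Theta\Lambda\rceil$ independent blurs, and let $\varphi_1,\dots,\varphi_{N_0}$ be the corresponding functions $\varphi_{S,\emptyset,Y}$. Since $e^{-t}\le1-t/2$ on $[0,1]$, each $j\in C$ satisfies
$$\mathbb P\Big(\sum_h\varphi_h(j)<1\Big)\le e\cdot e^{-N_0/(4\Theta)}<\frac1{2n}.$$
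By Markov's inequality, $\sum_h\nu(\varphi_h)\le2N_0\bar\nu(\emptyset,Y)$ with probability at least $1/2$. So some outcome satisfies both this bound and $\sum_h\varphi_h\ge\mathbf 1_C$.

Now combine Lemma 7(ii), the monotonicity and subadditivity of $\nu$, and (6) with $T=\emptyset$:
$$|Y|\le10\Theta\Lambda\Big(\frac{100\Theta}M|Y|+\frac{20}M\omega\Big)\le\frac{|Y|}{10}+\frac\omega{50\Theta}.$$
Hence
$$\Theta|Y|\le\omega/40.\tag{8}$$

*Blocks often close.* Run a stationary trajectory $T_t\sim\pi^{K\cup Y}$ with the same moves as $T_t^-$ and $T_t^+$. Let $Q_t=T_t^+\setminus T_t^-$ and $P_t=Y\cup T_t^-$. Then $|P_t\triangle T_t|\le|Y|+|Q_t|$.

A move removes each given element of $Q_t$ with probability at least $1/(2n)$. It adds a new element to $Q_t$ with probability at most $a_t/(2n)$, where
$$a_t=\sum_{j\in U}\big(y_{P_t}(j)-y_{P_t\cup Q_t}(j)\big).$$
Using $1-e^{-u}\le u$, then Lemma 7(i), and then (6) with $T=T_t$, we get
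$$a_t\le\Theta\,\mathbb E_S\sum_{j\in U}y_Y(j)\varphi_{S,P_t,Q_t}(j)\le2\Theta\,\bar\nu(P_t,Q_t)\le\frac{|Q_t|}2+\frac{|Y|+\ln W(A,T_t)}{50\Lambda}.$$

The next expectations are conditional on $A$. The law $\pi^{K\cup Y}$ is $\pi^K$ reweighted by $e^{\beta H(Y\mid T)}\in[1,e^{\Theta|Y|}]$. By Jensen's inequality, $\mathbb E\ln W(A,T_t)\le\Theta|Y|+\omega$. Together with (8), this gives
$$\mathbb E|Q_{t+1}|\le\Big(1-\frac1{4n}\Big)\mathbb E|Q_t|+\frac1{2n}\cdot\frac\omega{40\Lambda}.$$
So after $t=\lceil4n\ln n\rceil$ moves, $\mathbb E|Q_t|\le1+\omega/(20\Lambda)$.

With conditional probability at least $(2n)^{-|Q_t|}$, the next $|Q_t|$ moves delete exactly the elements of $Q_t$. The two bounding sets then agree for the rest of the block. By Jensen's inequality again,
$$q_{K\cup Y}\ge(2n)^{-1-\omega/(20\Lambda)}\ge\frac{e^{-\omega/20}}{2n}.\tag{9}$$

*Expected time.* Both $(2n)^{|K\cup Y|}$ and $e^{\beta F(K\cup Y\mid B)}$ are at most $e^{x+\Theta|Y|}$. By Lemma 5, (8) and (9), the expected time for one batch, given the earlier layers, is at most
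$$\mathrm{poly}\cdot(1+\Xi)\cdot e^{2x+\omega/10}.$$
The number $x$ is determined by the first $r-2$ layers. Lemma 9 and then Lemma 6 therefore give $\mathbb Ee^{2x+\omega/10}\le4e$. Summing over the $RM$ batches proves the lemma. ∎

## 8 Conclusions and Future Work

We have shown that monotone submodular maximization under pure differential privacy admits an efficient algorithm with additive error nearly linear in the rank. Only bounded sensitivity is needed. The algorithm is a composition of exponential mechanisms whose earlier outputs make the later ones tractable.

Several questions remain. For fixed $\eta$, our error contains $\log^5n$ where the lower bound contains $\log(n/k)$, and we have not optimized the constants or the dependence on $\eta$. Our running time is polynomial in expectation, and we do not know whether a worst-case bound is possible. The sampler also relies on monotonicity, so non-monotone objectives need a further idea.

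## Appendix A: Proofs

### A.1 The Failure Probability in Lemma 4

Let $a=n/\eta\ge10$, so that $\Lambda=30\ln a\le a^2$. Then $n\Theta m^2k\le a^5$ and $1/\gamma=\Lambda/\eta^2$. Using $\ln(1+\gamma)\ge\gamma/2$, we get
$$R\le3+\frac{10\ln a}\gamma\le\frac{\Lambda^2}{\eta^2}.$$
Also $M+1\le2\cdot10^4\Lambda^3/\eta^2$. Therefore
$$mRn(M+1)e^{-\Lambda}\le2\cdot10^4\,\Lambda^5\,\frac n{\eta^5}\,a^{-30}\le\eta\,a^{5+10+6-30}\le\eta.$$

### A.2 The Sampling Error in Theorem 1

By submodularity and nonnegativity, $f$ takes values in $[0,n\mu]$. There are $2^{nm}$ sets $\mathcal X$. For each of them, $\hat F(\mathcal X)$ is an average of $N$ independent variables with mean $\bar F(\mathcal X)$. Hoeffding's maximal inequality gives
$$\mathbb E\zeta\le n\mu\sqrt{\frac{\ln(2^{nm+1})}{2N}}\le n\mu\sqrt{\frac{nm}N}=\frac\mu{m^2k}=\frac{\eta\mu}{mk}.$$
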